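# How Early Does Branch-and-Bound Find the Optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping in mixed-integer optimization rests on the observation that branch-and-bound holds an optimal solution well before it terminates. We determine how much earlier, for best-bound search with LP bounds and reduced-cost branching on Gaussian binary programs with $d$ binding constraints. As the number of variables grows, the fraction of the run needed to find the optimum converges to a product of $d$ independent uniform variables, and the solver's bounds converge to an explicit process. In this limit, a plain gap tolerance with error probability $\alpha$ gives a speedup of at least $e^{d-O(\sqrt d)}$, and no equally reliable rule that watches the run improves its mean time by more than a fraction $\alpha$. Thresholding a *perfect* prediction of the true gap is slower, by a factor that is unbounded in $d$.

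## 1 Introduction

Branch-and-bound has two jobs: finding an optimal solution, and proving that nothing better exists. A user who accepts a small probability of error would like to skip the second.

Clarke and Stellato (2026) give a method for doing so. They predict the true optimality gap from the history of the bounds, and stop when the prediction crosses a conformally calibrated threshold. The error probability is controlled by a theorem. The time saved is measured experimentally, and with Gurobi it ranges from 8% to 95% across problem families. This leaves two questions. What determines the fraction of a run that follows the discovery of the optimum? And is the true gap the right quantity to predict?

In this paper we answer both for random binary programs with $d$ binding constraints. We prove that
$$
\frac{\text{nodes needed to find the optimum}}{\text{nodes needed to prove optimality}}\ \Longrightarrow\ V_1V_2\cdots V_d,
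$$
where the $V_i$ are independent and uniform on $(0,1)$. Each binding constraint therefore halves the mean fraction. We obtain this from a limit theorem for the whole run, which also lets us compare all stopping rules in the limit.

The mechanism is as follows. A solution pays for the reduced costs of the variables it changes and for the slack it leaves. Node relaxations see the first payment but absorb small slacks almost for free. The solver thus finds a solution when its lower bound passes the first payment, and certifies it only after passing the second. In the right units, each constraint contributes an exponential slack payment, and each unit of lower bound multiplies the tree by $e$.

## 2 Related works

### 2.1 Stopping solvers early

Berthold, Hendel and Koch (2018) divide a solve into feasibility, improvement and proof phases, and propose criteria for detecting the transitions. Scavuzzo, Aardal and Yorke-Smith (2024) learn whether the incumbent is optimal. Clarke and Stellato (2026) add distribution-free guarantees, and Wilson (2024) thresholds a posterior error probability in Bayesian optimization. These works do not derive the lengths of the phases. Our comparison of stopping rules uses the classical principle of weighing the current rate of gain against the cost of continuing (Chow, Robbins and Siegmund, 1971).

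### 2.2 Random integer programs

Lueker (1982) and Dyer and Frieze (1989) bound the integrality gap of random packing problems. Dey, Dubey and Molinaro (2021) show that best-bound trees have polynomial size for a fixed number of constraints. Borst, Dadush, Huiberts and Tiwari (2023) and Borst, Dadush and Mikulincer (2023) extend this to Gaussian and other data.

These tree-size results are upper bounds on the whole run, valid for any choice of fractional branching variable. They do not separate finding from proving. We fix one branching order and obtain the joint limit law of both times, which to our knowledge is the first such law for LP-based branch-and-bound.

The order comes from core algorithms for knapsack (Balas and Zemel, 1980; Pisinger, 1995). We count subsets with a product measure, as Fristedt (1993) does for integer partitions. Sorting factorial moments by rank follows the Poisson limits for number partitioning of Borgs, Chayes, Mertens and Nair (2009).

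## 3 Random parametric integer optimization

This section specifies the problem family, the solver and the stopping times. Throughout, $d\ge1$ is fixed and $n\to\infty$, unless stated otherwise.

### 3.1 The problem family

An instance $\theta=(A,b,c)$ is the problem
$$
z^\star=\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}.
$$
The entries of $c$ and of $A=(a_1,\dots,a_n)\in\mathbf R^{d\times n}$ are independent standard Gaussians. Independently, $b/n$ has a fixed continuous density $f$, compactly supported in $\{\bar b>0:\ |\bar b|<(2\pi)^{-1/2}\}$.

Lemma 4.2 shows that, with probability tending to one, the root relaxation has dual solution $u>0$ and a set $B$ of exactly $d$ fractional variables. Let $z_{\rm LP}$ be its value. Number the other $N=n-d$ variables by increasing absolute reduced cost $r_i=|c_i-u^Ta_i|$.

### 3.2 The solver and its bounds

The solver branches first on $B$ and then on $1,2,\dots,N$. At each step it processes an open node of smallest LP value and creates its children. If the node fixes all of $B$, the solver also tests its *completion*, in which the free variables take their root values. The best feasible completion so far is the incumbent.

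Time is the number of processed nodes. The upper bound $U(t)$ is the cost of the incumbent. The lower bound $L(t)$ is the minimum of $U(t)$ and the LP values of the open nodes.

The following scales are known once the root is solved. Put
$$
\varsigma^2=1+|u|^2,\qquad \Sigma=(I+uu^T)^{-1},\qquad \|\rho\|^2=\rho^T\Sigma^{-1}\rho,\qquad J=\int_{\mathbf R^d}e^{-\|\rho\|}d\rho,
$$
$$
K=\frac{6d\log n}{\pi^2},\qquad \beta=\sqrt{\frac2\pi}\,\frac{n}{\varsigma K},\qquad \Omega=\beta^d\prod_{l=1}^du_l,\qquad \gamma_j=\frac{j}{K\sqrt{2\log j}}.
$$
The unit of cost is $1/\beta$, and the unit of time is
$$
T_n=J\,\Omega\sum_{K\log K\le j\le n}\gamma_j^{-d}.
$$

### 3.3 Termination criteria

For $\delta\ge0$ define
$$
\tau_{\rm find}=\inf\{t\mid U(t)=z^\star\},\qquad \tau_\delta=\inf\{t\mid U(t)-L(t)\le\delta/\beta\},\qquad \tau_{\rm prove}=\tau_0 .
$$
We ask for exact optimality, since any fixed relative tolerance is easy to meet on this family. A stopping time $\tau$ *errs* if $\tau<\tau_{\rm find}$.

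## 4 The limit of a solver run

This section identifies the limit of the two bounds. Let $\Pi$ be a Poisson process of points $(t_i,\sigma_i)\in(0,\infty)^2$ with intensity $dt\,\nu(d\sigma)$, where
$$
\nu(d\sigma)=\frac{\sigma^{d-1}}{(d-1)!}\,d\sigma .
$$
Each point represents a solution found at time $t_i$ with cost $\log t_i+\sigma_i$. The *limit run* has bounds
$$
U_\infty(t)=\min_{t_i\le t}(\log t_i+\sigma_i),\qquad L_\infty(t)=\min\{\log t,U_\infty(t)\}.
$$
Its times $\tau_{\rm find}$ and $\tau_\delta$ are defined as above, with $\beta=1$.

**Theorem 4.1.** *There is a random centering $z_n$ such that*
$$
\big(\beta(U(T_nt)-z_n),\ \beta(L(T_nt)-z_n)\big)_{t>0}\Longrightarrow(U_\infty,L_\infty)
$$
*in finite-dimensional distributions. Jointly, for any finitely many $\delta$, the variables $\tau_{\rm find}/T_n$, $\tau_\delta/T_n$ and $\mathbf 1\{\tau_\delta<\tau_{\rm find}\}$ converge to their counterparts in the limit run. In particular,*
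$$
\left(\frac{\tau_{\rm prove}}{T_n},\ \frac{\tau_{\rm find}}{\tau_{\rm prove}}\right)\Longrightarrow(E,\ V_1\cdots V_d),
$$
*where $E$ is standard exponential, the $V_i$ are uniform on $(0,1)$, and all are independent.*

We prove five lemmas and then the theorem.

### 4.1 The root relaxation

**Lemma 4.2.** *Up to an error $o(1)$ in total variation, the following holds. The root relaxation has a unique solution, with fractional part $w\in(0,1)^B$, $|B|=d$, and dual $u>0$. The law of $(A_B,u,w)$ does not depend on $n$. The other columns $(c_i,a_i)$, before sorting, are independent standard Gaussians, independent of this triple.*

*Proof.* For a $d$-set $B$, put $u=A_B^{-T}c_B$ and $\bar c_i=c_i-u^Ta_i$. Consider the event that $u>0$ and
$$
b=\sum_{i\notin B,\ \bar c_i<0}a_i+A_Bw\quad\text{for some }w\in(0,1)^d .
$$
On this event, complementary slackness almost surely gives a unique LP solution, with fractional set $B$. The events for different $B$ are therefore disjoint.

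Change variables from $b$ to $w$ and sum over $B$. Relative to Gaussian columns and uniform $w$, the law on the union of these events has density
$$
\binom nd n^{-d}\,|\det A_B|\,\mathbf 1_{u>0}\,f(b/n).
$$
Under the reference measure, the law of large numbers gives $b/n\to\bar b(u)=u/(\sqrt{2\pi}\varsigma)$. By dominated convergence, the density converges in $L^1$ to $|\det A_B|\mathbf 1_{u>0}f(\bar b(u))/d!$. This does not involve the other columns, so it remains to check that it has mass one.

Substituting $c_B=A_B^Tu$ contributes a second factor $|\det A_B|$. The standard Gaussian density at $(u^Ta,a)$ is $(\sqrt{2\pi}\varsigma)^{-1}$ times the $N(0,\Sigma)$ density at $a$. Columns with the latter law satisfy $\mathbf E(\det A_B)^2=d!\,\varsigma^{-2}$. Hence the mass is
$$
\int_{u>0}f(\bar b(u))\,(2\pi)^{-d/2}\varsigma^{-d-2}\,du=1,
$$
because $(2\pi)^{-d/2}\varsigma^{-d-2}$ is the Jacobian of $u\mapsto\bar b(u)$. ∎

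We work under this limiting description and condition on $(A_B,u,w)$. Constants may depend on this triple.

A binary point $x$ is a pair $(y,S)$, where $y=x_B$ and $S\subseteq[N]$ lists the variables flipped from their root values. Flipping $i$ changes $Ax$ by $v_i=\operatorname{sign}(\bar c_i)a_i$. Gaussian regression gives
$$
v_i=g_i-r_iu/\varsigma^2,
$$
where the $g_i$ are independent $N(0,\Sigma)$ vectors, independent of all the $r_i$. Write $h_i=\beta r_i$ and $h(S)=\sum_{i\in S}h_i$. The slack and scaled cost of $(y,S)$ are
$$
s(y,S)=A_B(y-w)+\sum_{i\in S}v_i,\qquad \beta(c^Tx-z_{\rm LP})=h(S)+\beta u^Ts(y,S). \tag{1}
$$

### 4.2 Counting cheap flips

Let $P$ be the law of a random set containing each $i$ independently with probability $p_i=1/(1+e^{h_i})$. Then $P(S)=e^{-h(S)}/Z$, with $Z=\prod_i(1+e^{-h_i})$. Let $\pi_j=P(S\subseteq[j])$, and let $P_j$ and $E_j$ denote probability and expectation given $S\subseteq[j]$. For every function $\psi$,
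$$
\sum_{S\subseteq[j]}\psi(S)=Z\pi_j\,E_j\big[e^{h(S)}\psi(S)\big]. \tag{2}
$$
Put $M=\sum p_ih_i$, $\Delta^2=\sum p_i(1-p_i)h_i^2$ and $D=\sum p_i(1-p_i)$.

Before sorting, the $h_i$ are independent with density $(K/n)e^{-h^2/(2\beta^2\varsigma^2)}$ on $\mathbf R_+$. The law of large numbers for order statistics gives, uniformly,
$$
h_i\ge(1-o(1))\frac iK\quad(i\ge K),\qquad h_i\le(1+o(1))\frac iK\quad\Big(K\le i\le \frac{2n}{\log n}\Big). \tag{3}
$$
Both $\log(1+e^{-h})$ and $h/(1+e^h)$ integrate to $\pi^2/12$ over $\mathbf R_+$. Chebyshev's inequality therefore gives
$$
\log Z,\ M=\tfrac d2\log n+O(\sqrt K),\qquad D,\ \Delta^2,\ |p|^2,\ \textstyle\sum p_ih_i^3=\Theta(K). \tag{4}
$$
With suitable constants, (3) and (4) hold outside an event of arbitrarily small probability. We condition on the $h_i$ and assume both. Only the $g_i$ remain random.

Let $j_0=\lceil\frac34K\log K\rceil$. Summing geometric series in (3) gives, for fixed $\eta>0$,
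$$
\sum_{i>j_0}p_i(1+h_i^2)\le K^{1/4+o(1)},\qquad -\log\pi_{\lceil\eta K\log K\rceil}=K^{1-\eta+o(1)}. \tag{5}
$$
With $\varphi$ the standard normal density, define $q$, $\chi$ and $R$ by
$$
q=\frac1\Delta\varphi\Big(\frac{d\log n-\log Z-M}{\Delta}\Big),\qquad \chi=\frac{\varsigma}{(2\pi D)^{d/2}},\qquad 2^dq\chi Ze^R=\Omega. \tag{6}
$$
Then $q=\Theta(K^{-1/2})$ and $R=d\log n-\log Z+O(\log K)=\Theta(K)$. The number $\chi$ is the $N(0,D\Sigma)$ density at zero.

**Lemma 4.3.** *Uniformly in $j\ge j_0$, we have $\sup_\xi P_j(h(S)\in[\xi,\xi+1])=O(q)$. For each compactly supported Riemann integrable $\psi$, also uniformly in $j\ge j_0$,*
$$
E_j\,\psi(h(S)-R)=q\Big(\int\psi+o(1)\Big).
$$

*Proof.* By (4), (5) and Lyapunov's theorem, $(h(S)-M)/\Delta$ is asymptotically standard normal under $P_j$, uniformly in $j\ge j_0$. The characteristic function of $h(S)$ has modulus at most
$$
\exp\Big(-\sum_{K\le i\le2K}p_i(1-p_i)(1-\cos\omega h_i)\Big).
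$$
Here $h_i=i/K+o(1)$, and $\omega^{-2}\int_1^2(1-\cos\omega h)\,dh$ extends to a positive continuous function of $\omega$. So on each bounded interval the modulus is at most $e^{-cK\omega^2}$. Fourier inversion and dominated convergence give
$$
\Delta\,E_j\psi(h(S)-\xi)=\varphi\Big(\frac{\xi-M}\Delta\Big)\int\psi+o(1),
$$
uniformly in $\xi$, for continuous integrable $\psi$ with compactly supported Fourier transform. Approximation from above and below extends this to the stated class, as in Stone (1965). Both claims follow. ∎

### 4.3 Node relaxations

A node $(j,y,S)$ fixes $B$ and the first $j$ other variables, with $S\subseteq[j]$. By (1), its scaled LP value is $h(S)+\phi_j(s(y,S))$, where
$$
\phi_j(\rho)=\min\Big\{\sum_{i>j}h_iz_i+\beta u^Ts'\ \Big|\ \rho+\sum_{i>j}z_iv_i=s'\ge0,\ 0\le z_i\le1\Big\}.
$$
This function is nonnegative and nondecreasing in $j$. It is close to a norm, because the convex hull of a Gaussian sample is close to an ellipsoid (Geffroy, 1961).

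**Lemma 4.4.** *Fix $\eta>0$. With probability tending to one:*

1. *$\phi_j(\rho)\ge(1-\eta)\gamma_j\|\rho\|$ for all $j\ge j_0$ and all $\rho$;*
2. *$\phi_j(\rho)\le(1+\eta)\gamma_j\|\rho\|$ for all $j_0\le j\le n/\log n$ and $\|\rho\|\le1$.*

*Proof.* Take $\epsilon$ small relative to $\eta$. By a union bound, with probability tending to one, $\|g_i\|\le(1+\epsilon)\sqrt{2\log i}$ for all $i\ge j_0$. The sequence $\gamma_i$ is increasing and $\gamma_n=o(\beta)$, so (3) gives $\|v_i\|\le(1+2\epsilon)h_i/\gamma_j$ for $i>j$. Since $u>0$, we also have $\|s'\|\le\beta u^Ts'/\gamma_j$ for $s'\ge0$ and large $n$. The triangle inequality proves the first claim.

For the second, take a finite $\epsilon$-net of the linear functionals of norm one. For each of them, the probability that its maximum over $\{g_i: j<i\le(1+\epsilon)j\}$ is below $(1-\epsilon)\sqrt{2\log j}$ is at most $e^{-j^\epsilon}$ for large $j$. These probabilities are summable, and $v_i-g_i=o(1)$ in the range considered.

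Thus, with probability tending to one, the convex hull of these $v_i$ contains the $\|\cdot\|$-ball of radius $(1-4\epsilon)\sqrt{2\log j}$, for every $j$ in the range. We can then write $-\rho=\sum z_iv_i$ with $z\ge0$ and
$$
\sum z_i=\frac{\|\rho\|}{(1-4\epsilon)\sqrt{2\log j}}\le1 .
$$
Each variable used has $h_i\le(1+2\epsilon)j/K$, which proves the claim. ∎

### 4.4 Counting nodes and solutions

Nodes and feasible solutions both correspond to pairs $(y,S)$ with small slack, at different scales. For $H\subseteq\mathbf R\times\mathbf R^d$, let $X_{j,a}(H)$ count the pairs with $\emptyset\ne S\subseteq[j]$ and
$$
\big(h(S)-R,\ a\,s(y,S)\big)\in H .
$$
Put
$$
\mu=\pi_j\Omega a^{-d},\qquad I(H)=\int_He^\xi\,d\xi\,d\rho,\qquad G=\sum_ip_ig_i,\qquad W=e^{-\|G\|^2/(2D)}.
$$
By (4), $\log W$ is tight. The random factor $W$ will multiply both counts and cancel when we compare them. Write $(X)_k=X(X-1)\cdots(X-k+1)$.

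**Lemma 4.5.** *Uniformly in $j\ge j_0$ and $a\ge\gamma_{j_0}/2$:*

1. *$\mathbf EX_{j,a}([\xi,\xi+1]\times O)\le C\mu e^\xi\operatorname{vol}(O)$ for all real $\xi$ and Borel $O$;*
2. *for each bounded Jordan measurable Borel set $H$ and each $k\ge1$,*
$$
\mathbf E\,\Big|\mathbf E\big[(X_{j,a}(H))_k\mid G\big]-\big(W\mu I(H)\big)^k\Big|=o(\mu+\mu^k).
$$

*Proof.* For sets $S_1,\dots,S_k$ write $\zeta_l=\mathbf 1_{S_l}-p$. Call the tuple *typical* if each of the $2^k$ membership patterns occurs at some index and, for all $l,l'$,
$$
|\langle\zeta_l,p\rangle|\le K^{2/3},\qquad |\langle\zeta_l,\zeta_{l'}\rangle-D\mathbf 1_{l=l'}|\le K^{2/3}.
$$
Under $P_j^{\otimes k}$, each inner product is a sum of independent bounded terms with total variance $O(K)$. By (5), its mean is within $K^{1/4+o(1)}$ of the target. Each index in $[K,2K]$ realizes each pattern with probability bounded below. Bernstein's inequality therefore gives
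$$
P_j^{\otimes k}(\text{atypical})\le e^{-cK^{1/3}}. \tag{7}
$$

*First claim.* The density of $s(y,S)$ is at most $C|S|^{-d/2}$. This is $O(1)$ for every nonempty set. It is $O(\chi)$ for a typical set, since then $|S|=|\zeta+p|^2=\Theta(K)$. By (2), (7) and Lemma 4.3, the expectation is at most
$$
CZ\pi_je^{R+\xi}\big(q\chi+e^{-cK^{1/3}}\big)a^{-d}\operatorname{vol}(O).
$$
Now apply (6).

*Typical tuples.* For sets with $h(S_l)-R$ bounded, (1) gives
$$
s(y_l,S_l)=G+\sum_i\zeta_{l,i}g_i+O(1),
$$
where the last term is deterministic. Given $G$, the slacks of a typical tuple are jointly Gaussian. Their means are $(1+o(1))G+O(1)$, and their covariance is $D(I_k+o(1))\otimes\Sigma$. On bounded sets their joint density is thus $\chi^k(W^k+o(1))$, uniformly in $G$.

Let $\psi(\xi)=e^\xi\operatorname{vol}\{\rho:(\xi,\rho)\in H\}$. By (2), typical tuples contribute
$$
(W^k+o(1))\big(2^d\chi Z\pi_je^Ra^{-d}\big)^k\,E_j^{\otimes k}\Big[\mathbf 1_{\rm typical}\prod_l\psi(h(S_l)-R)\Big]
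$$
to the conditional factorial moment. By (6), (7) and Lemma 4.3, this is $(W\mu I(H))^k+o(\mu^k)$.

*Atypical tuples.* Since $a\to\infty$ and $A_B$ is invertible, distinct counted pairs have distinct sets for large $n$. From an atypical tuple, choose a maximal subfamily with linearly independent indicator vectors, of size $k'$.

This subfamily is itself atypical. Indeed, if all its membership patterns occur, then the only nonzero binary vectors in its span are its own members, so it is the whole tuple. Its span contains at most $2^{k'}$ binary vectors, so it extends to boundedly many $k$-tuples.

Its Gram determinant is a positive integer, so the unconditional joint density of its slacks is $O(1)$. By (2), (6) and (7), the expected number of counted atypical tuples is at most
$$
C\sum_{k'=1}^k\big(Z\pi_je^Ra^{-d}\big)^{k'}e^{-cK^{1/3}}=o(\mu+\mu^k).\qquad∎
$$

**Lemma 4.6.** *Let $\mathcal N(\xi)$ count the nodes of the complete branching tree with scaled LP value at most $R+\xi$. Then $\mathcal N(\xi)/T_n-We^\xi\to0$ in probability, locally uniformly in $\xi$.*

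*Proof.* By monotonicity it suffices to fix $\xi$. We have $T_n\ge\Omega K^{-O(1)}$, and $T_n=\Theta(n\log^{3/2}n)$ when $d=1$. Hence $T_n/n\to\infty$ for every $d$.

There are $O(n)$ nodes with $S=\emptyset$ or with $B$ not fully fixed. By (2), (5) and (6), the counted nodes with $j<j_0$ number at most $2^dj_0Z\pi_{j_0}e^{R+\xi}=o(T_n)$. We discard both groups.

Let $H=\{(\xi',\rho):\xi'+\|\rho\|\le\xi\}$, so that $I(H)=Je^\xi$. Let $H_\Lambda$ be its part with $\xi'\ge-\Lambda$. By Lemma 4.4, with probability tending to one the remaining count lies between
$$
\sum_{j_0\le j\le n/\log n}X_{j,(1+\eta)\gamma_j}(H_\Lambda)\qquad\text{and}\qquad\sum_{j_0\le j\le N}X_{j,(1-\eta)\gamma_j}(H).
$$
In either sum, the parameters $\mu_j$ satisfy
$$
\sum_j\mu_j\sim(1\pm\eta)^{-d}\,T_n/J. \tag{8}
$$
To see this, note from (5) that $\pi_j\to0$ below $(1-\epsilon)K\log K$ and $\pi_j\to1$ above $(1+\epsilon)K\log K$. Relative to the sum defining $T_n$, the weights $\gamma_j^{-d}$ total $O(1)$ from $j_0$ to the first cutoff, $O(\epsilon)$ between the cutoffs, and $o(1)$ above $n/\log n$.

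Lemma 4.5 with $k=1,2$ gives
$$
\mathbf E\big(X_{j,a}(H_\Lambda)-W\mu_jI(H_\Lambda)\big)^2\le C\mu_j+o(\mu_j^2).
$$
The expected absolute errors therefore sum to at most $C(n\sum\mu_j)^{1/2}+o(\sum\mu_j)=o(T_n)$.

By the first part of Lemma 4.5, the region $H\setminus H_\Lambda$ contributes at most $CT_n\Lambda^de^{-\Lambda}$ in expectation, for large $\Lambda$. Use (8), and let $\Lambda\to\infty$ and $\eta\to0$. ∎

*Proof of Theorem 4.1.* Give each feasible pair $(y,S)$ the coordinates $\xi=h(S)-R$ and $\sigma=\beta u^Ts(y,S)$. Feasible pairs with $S=\emptyset$ have scaled cost of order $\beta\gg R$ and can be ignored.

*The solutions.* Apply Lemma 4.5 with $j=N$ and $a=\beta$. Then $\mu=\prod u_l$, and
$$
\mu\operatorname{vol}\{\rho\ge0:u^T\rho\le\sigma\}=\sigma^d/d!.
$$
By the method of moments, the number of points $(\xi,\sigma)$ in any finite union of bounded rectangles is asymptotically Poisson given $G$, with intensity $We^\xi d\xi\,\nu(d\sigma)$. Convergence of these means and void probabilities implies convergence of the point process, by Kallenberg's criterion. Since $\log W$ is tight, the points $(t,\sigma)=(We^\xi,\sigma)$ converge to $\Pi$.

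Set $z_n=z_{\rm LP}+(R-\log W)/\beta$. By (1),
$$
\beta(c^Tx-z_n)=\log t+\sigma .
$$
For fixed $v$ and large $\Lambda$, the expected number of points with $\xi<-\Lambda$ and $\xi+\sigma\le v$ is $O(\Lambda^de^{-\Lambda})$, by Lemma 4.5. The convergence therefore holds on each whole region $\{\log t+\sigma\le v\}$, where $\Pi$ has finitely many points.

*Their discovery times.* Let the solver continue past termination. A child's LP value is at least its parent's, so nodes are processed in order of LP value. By Lemma 4.6, the smallest open value at time $tT_n$ is $z_n+(\log t+o_{\mathbf P}(1))/\beta$, locally uniformly in $t>0$.

A solution $(y,S)$ is first tested at the node $(\max S,y,S)$. If its coordinates are bounded, then $h(S)=O(K)$, so (3) gives $\max S\le j_1$ for some $j_1=\Theta(K^2)$. Its slack $s$ is $O(1/\beta)$, so Lemma 4.4 gives
$$
0\le\phi_{\max S}(s)\le\phi_{j_1}(s)=O(K/\beta)=o(1).
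$$
That node has scaled value $R+\xi+o(1)$. By Lemma 4.6, it is processed at time $(We^\xi+o_{\mathbf P}(1))T_n$. This proves the convergence of $U$, $L$ and $\tau_{\rm find}$.

*The stopping times.* Say that a solution *triggers* once it has been tested and the smallest open value is at least its cost minus $\delta/\beta$. For the point $(t,\sigma)$, this happens at scaled time $te^{(\sigma-\delta)_+}+o_{\mathbf P}(1)$.

The time $\tau_\delta$ is the first trigger time. It is attained by the incumbent, whose cost is within $\delta/\beta$ of $z^\star$. Only finitely many limit points are therefore relevant, and their trigger times are almost surely distinct. Hence both $\tau_\delta/T_n$ and the error indicator converge.

*The ratio.* The points $(Y_i,\sigma_i)$ with $Y_i=t_ie^{\sigma_i}$ have intensity $dY\,e^{-\sigma}\nu(d\sigma)$. So the $Y_i$ form a unit-rate Poisson process with independent $\mathrm{Gamma}(d,1)$ marks. In the limit, $\tau_{\rm prove}=\min Y_i$ is standard exponential. The ratio $\tau_{\rm find}/\tau_{\rm prove}$ is $e^{-\sigma}$ for the corresponding mark, and this has the law of $V_1\cdots V_d$. ∎

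## 5 Guarantees for early stopping

This section works in the limit run. A stopping rule may use independent randomness and the history $\mathcal F_t$ of all points found by time $t$. This history contains the past bounds and the node count, which are the limiting counterparts of the covariates in the experiments of Clarke and Stellato (2026). We show two things:

1. **Gap tolerances** (Theorem 5.1) have an explicit speedup and are within a factor $1-\alpha$ of optimal.
2. **Perfect predictors** of the true gap (Theorem 5.2) lead to much slower rules when $d$ is large.

Write $\Gamma(t)=U_\infty(t)-L_\infty(t)$, which is nonincreasing, and put
$$
e_d(s)=\sum_{k=0}^d\frac{s^k}{k!},\qquad \bar e_d(s)=e^s-e_d(s),\qquad F(s)=e^{-s}\bar e_d(s).
$$
Extended by zero to $s<0$, the function $F$ is the $\mathrm{Gamma}(d+1,1)$ distribution function. For $s\ge0$, the number of points found after time $t$ with cost below $\log t+s$ is independent of $\mathcal F_t$ and Poisson with mean
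$$
\int_t^{te^s}\frac{(s-\log(t'/t))^d}{d!}\,dt'=t\,\bar e_d(s). \tag{9}
$$

### 5.1 Gap tolerances

**Theorem 5.1.** *For $\delta>0$, the time $\tau_\delta$ is exponential with mean $1/e_d(\delta)$, and its error probability $\alpha(\delta)$ is at most $F(\delta)$. Every stopping rule $\tau$ with error probability at most $\alpha(\delta)$ satisfies*
$$
\mathbf E\tau\ge(1-\alpha(\delta))\,\mathbf E\tau_\delta .
$$

*Proof.* The trigger times $t_ie^{(\sigma_i-\delta)_+}$, marked by $\sigma_i$, form a Poisson process with intensity $dt\,e^{-(\sigma-\delta)_+}\nu(d\sigma)$. Its total rate is
$$
\frac{\delta^d}{d!}+\int_0^\infty e^{-a}\frac{(\delta+a)^{d-1}}{(d-1)!}\,da=e_d(\delta).
$$
So $\tau_\delta$ is exponential with this rate and independent of its mark $\sigma$. At that time the gap is $\sigma\wedge\delta$. By (9) and the strong Markov property, the success probability given $\sigma$ is
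$$
Q(\sigma)=\frac{e_d(\delta)}{e_d(\delta)+\bar e_d(\sigma\wedge\delta)}\ge1-F(\delta). \tag{10}
$$
This proves the first two claims.

A point $(t,\sigma)$ is the optimum exactly when $\sigma<\Gamma(t-)$ and no later point beats it. By (9) and the compensation formula for Poisson processes, every stopping rule satisfies
$$
\mathbf P[\tau_{\rm find}\le\tau]=\mathbf E\int_0^\tau \lambda(t,\Gamma(t))\,dt,\qquad \lambda(t,s)=\int_0^se^{-t\bar e_d(\sigma)}\nu(d\sigma).
$$
Put $\lambda_0=\delta^d/d!$. The integrand is at most $\lambda_0$ after $\tau_\delta$ and at least $\lambda(t,\delta)$ before it. If $\tau$ succeeds at least as often as $\tau_\delta$, then
$$
\lambda_0\,\mathbf E(\tau-\tau_\delta)_+\ge\mathbf E\int_{\tau\wedge\tau_\delta}^{\tau_\delta}\lambda(t,\delta)\,dt .
$$
Add $\lambda_0\mathbf E(\tau\wedge\tau_\delta)$ to both sides and use $\lambda(t,\delta)\le\lambda_0$. This gives
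$$
\mathbf E\tau\ge\frac1{\lambda_0}\mathbf E\int_0^{\tau_\delta}\lambda(t,\delta)\,dt=\mathbf E\tau_\delta\cdot\frac1{\lambda_0}\int_0^\delta Q(\sigma)\,\nu(d\sigma).
$$
The last factor is the mean of $Q$ given that the trigger mark is at most $\delta$. Since $Q$ is nonincreasing, this is at least the unconditional mean $1-\alpha(\delta)$. ∎

By (10), $\alpha(\delta)$ is continuous and $\alpha(0)=0$. It tends to one as $\delta\to\infty$, because $\tau_\delta\to0$ while $\tau_{\rm find}>0$. Every $\alpha\in(0,1)$ therefore equals $\alpha(\delta)$ for some $\delta\ge F^{-1}(\alpha)$. For fixed $\alpha$, the central limit theorem gives
$$
\frac{\mathbf E\tau_{\rm prove}}{\mathbf E\tau_\delta}=e_d(\delta)\ge(1-\alpha)e^{F^{-1}(\alpha)}\ge e^{d-O(\sqrt d)}. \tag{11}
$$

The table evaluates these formulas at $\delta=F^{-1}(0.05)$, where the error probability is at most 5%.

| Binding constraints $d$ | 1 | 2 | 3 | 5 | 10 |
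|---|---|---|---|---|---|
| Mean of $\tau_{\rm find}/\tau_{\rm prove}$ | 1/2 | 1/4 | 1/8 | 1/32 | 1/1024 |
| Tolerance $\delta$ | 0.355 | 0.818 | 1.37 | 2.61 | 6.17 |
| Speedup $e_d(\delta)$ | 1.36 | 2.15 | 3.7 | 13 | 454 |

### 5.2 Perfect predictors

Let $g(t)=U_\infty(t)-\inf_sU_\infty(s)$ be the true gap. By a *perfect predictor* we mean either
$$
\hat g(t)=\mathbf E[g(t)\mid\mathcal F_t]\qquad\text{or}\qquad\hat g(t)=\mathbf P[g(t)>0\mid\mathcal F_t].
$$
These are the best least-squares predictors of the gap and of the error indicator. The associated rule is $\hat\tau_\kappa=\inf\{t\mid\hat g(t)\le\kappa\}$.

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and either perfect predictor. For each $d$, choose $\delta$ with $\alpha(\delta)=\alpha$, and any $\kappa$ for which $\hat\tau_\kappa$ errs with probability at most $\alpha$. Then*
$$
\frac1{\sqrt d}\log\frac{\mathbf E\hat\tau_\kappa}{\mathbf E\tau_\delta}\to\infty\qquad(d\to\infty).
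$$

*Proof.* Let $m$ be Lebesgue measure on $\mathbf R_+$ for the first predictor, and the unit mass at zero for the second. With $Y(t)=e^{U_\infty(t)}$, equation (9) gives
$$
\hat g(t)=\int\Big(1-\exp\big(-Y(t)e^{-a}F(\Gamma(t)-a)\big)\Big)m(da). \tag{12}
$$
The function $\Psi(y)=\int(1-\exp(-ye^{-a}))\,m(da)$ is finite and strictly increasing, and $\hat g(t)\le\Psi(Y(t))$.

We first bound the threshold. Choose $C\ge1$ so that a Poisson variable $X$ of mean $C$ has $\mathbf E[1/\max(X,1)]<1-\alpha$. If $\kappa\ge\Psi(C)$, the rule stops no later than the first discovery of a point with $Y_i\le C$.

The number of such points is distributed as $X$. Given this number, their $Y_i$ are independent and uniform on $(0,C)$, their marks are independent $\mathrm{Gamma}(d,1)$ variables, and their log discovery times are $\log Y_i-\sigma_i$. As $d\to\infty$, the differences between marks diverge in probability. With probability tending to one, the first point found is then the one with the largest mark, a choice independent of the $Y_i$.

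The success probability is thus at most $\mathbf E[1/\max(X,1)]+o(1)$, which is below $1-\alpha$. Hence $\kappa<\Psi(C)$ for large $d$.

Now fix $\Lambda>0$. Put $y_0=2C/\Phi(-\Lambda)$, where $\Phi$ is the normal distribution function, and $t_0=e^{-d+\Lambda\sqrt d}$. With probability $e^{-y_0}$, all $Y_i$ exceed $y_0$. On this event, $Y(t)\ge y_0$ and $\Gamma(t)\ge d-\Lambda\sqrt d$ for every $t\le t_0$.

For fixed $a$ we have $F(d-\Lambda\sqrt d-a)\to\Phi(-\Lambda)$. By (12) and Fatou's lemma, on the same event,
$$
\inf_{t\le t_0}\hat g(t)\ge\Psi(2C)-o(1)>\kappa
$$
for large $d$. Therefore $\mathbf E\hat\tau_\kappa\ge e^{-y_0}e^{-d+\Lambda\sqrt d}$. Compare with (11) and let $\Lambda\to\infty$. ∎

The two rules track different things. A predictor of the true gap measures how much remains to be gained, so it keeps working on rare runs where that gain is very expensive. The solver's own gap determines $\Gamma(t)^d/d!$, which is exactly the current rate of improvements per unit time.

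## 6 Conclusion

On Gaussian binary programs, the share of the run spent finding the optimum has a limit law that depends only on the number of binding constraints. In that limit, a calibrated gap tolerance captures almost all of the available saving. At a 5% error level, learning from the run can reduce its mean time by at most another 5%. Thresholding even a perfect prediction of the true gap can increase it without bound as $d$ grows. This suggests that learned stopping rules should predict the rate of improvement.

**Limitations.** We analyze one solver, with a static branching order, a completion heuristic and no cuts. We do not prove the law for branching on each node's fractional variables, and we give no convergence rate. Theorem 4.1 transfers the distribution and error probability of gap tolerances to large finite instances. The comparisons of mean times concern the limit run, in units of $T_n$, and exclude rules that inspect the instance data. The benchmarks of Clarke and Stellato have many structured constraints and lie outside this model.

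## References

- Balas, E. and Zemel, E. (1980). An algorithm for large zero-one knapsack problems. *Operations Research*.
- Berthold, T., Hendel, G. and Koch, T. (2018). From feasibility to improvement to proof: three phases of solving mixed-integer programs. *Optimization Methods and Software*.
- Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I. *Random Structures & Algorithms*.
- Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. (2023). On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
- Borst, S., Dadush, D. and Mikulincer, D. (2023). Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.
- Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*.
- Clarke, S. and Stellato, B. (2026). Conformal prediction for early stopping in mixed integer optimization. arXiv:2602.01476.
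- Dey, S., Dubey, Y. and Molinaro, M. (2021). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
- Dyer, M. and Frieze, A. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*.
- Fristedt, B. (1993). The structure of random partitions of large integers. *Transactions of the AMS*.
- Geffroy, J. (1961). Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris*.
- Lueker, G. (1982). On the average difference between the solutions to linear and integer knapsack problems. *Applied Probability–Computer Science: The Interface*.
- Pisinger, D. (1995). An expanding-core algorithm for the exact 0–1 knapsack problem. *European Journal of Operational Research*.
- Scavuzzo, L., Aardal, K. and Yorke-Smith, N. (2024). Learning optimal objective values for MILP. Preprint.
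- Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*.
- Wilson, J. (2024). Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811.
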